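# A short proof of finite termination of Branch-and-Cut for convex chance-constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained analysis of the Branch-and-Cut algorithm of Lodi, Malaguti, Nannicini and Thomopulos for chance-constrained problems. We assume finitely many closed convex scenario sets, a compact first-stage set, exact subproblem solutions and a tolerance $\varepsilon>0$. Each cut excludes a ball of radius $\varepsilon$ whenever its scenario set is active, so the pigeonhole principle bounds the number of cuts. On a feasible instance, the algorithm returns an $\varepsilon$-feasible point whose value is at least the true maximum. If no $\varepsilon$-feasible point exists, it reports infeasibility. The published theorem asserts more: optimality for the $\varepsilon$-relaxed problem, and detection of infeasibility under a pairwise separation assumption. Two planar examples show that both assertions are false, so what we prove is the corrected form of that theorem.

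**Keywords** Chance constraints · Branch-and-Cut · Projection cuts · Finite termination

**Mathematics Subject Classification** 90C15 · 90C25 · 90C57

## 1 Introduction

Chance constraints model decisions that must be taken before the data are known, and that are allowed to fail with probability at most $\alpha$ [1]. When there are finitely many scenarios, one binary variable per scenario can record where failure is accepted. Luedtke [2] used these variables in a Branch-and-Cut decomposition for polyhedral scenario sets. Liu, Küçükyavuz and Luedtke [3] added a recovery mode for the failed scenarios, and Lodi, Malaguti, Nannicini and Thomopulos [4] extended the approach to nonlinear convex sets. This paper concerns the main theorem of the latter work, [4, Theorem 2].

Let the scenarios $w^1,\dots,w^k$ have probabilities $p_1,\dots,p_k$. Scenario $i$ has a normal-mode set $C_i^0\subseteq\mathbb R^n$ and a recovery-mode set $C_i^1\subseteq\mathbb R^n$, written $C_x(w^i)$ and $\bar C_x(w^i)$ in [4]. With $Z=\{z\in\{0,1\}^k:\sum_i p_iz_i\le\alpha\}$, the problem is

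$$
\max\{cx:\ x\in X,\ z\in Z,\ x\in C_i^{z_i}\text{ for } i=1,\dots,k\}. \tag{CCPR}
$$

We make two assumptions throughout:

(H1) $X$ is compact, and every $C_i^s$ is closed and convex;

(H2) Euclidean projections onto the sets $C_i^s$, and optimal solutions of the node relaxations, are computed exactly.

Both are part of the setting of [4, Theorem 2]. For $\delta\ge0$, define

$$
F_\delta=\{(x,z)\in X\times Z:\ \operatorname{dist}(x,C_i^{z_i})\le\delta\text{ for all } i\},
\qquad
v_\delta=\max\{cx:(x,z)\in F_\delta\},
$$

where $\operatorname{dist}(x,\emptyset)=+\infty$ and $\max\emptyset=-\infty$. The sets $F_\delta$ are compact, and we call their points *$\delta$-feasible*. In particular, (CCPR) has feasible region $F_0$ and optimal value $v_0$.

Fix a tolerance $\varepsilon>0$, denoted $\varepsilon_c$ in [4]. The published theorem further assumes that $X$ is convex, that the normal mode is at least as profitable as the recovery mode, that the scenario sets share a recession cone, and that

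(S) any two disjoint sets $C_i^s$, $C_j^t$ with $i\ne j$ are more than $2\varepsilon$ apart.

It states that the algorithm terminates, and that:

(P1) if (CCPR) is feasible, the output maximizes $cx$ over $F_\varepsilon$;

(P2) if (CCPR) is infeasible, the output is "infeasible".

Its proof relies on Kelley's convergence theorem [5] and on the convergence argument of [2].

Our contribution has three parts. First, we prove termination from (H1) and (H2) alone, by a counting argument that uses no earlier convergence result and gives an explicit bound. Second, we show that (P1) and (P2) are false under the published hypotheses, and we prove their corrected forms. In (P1), the output lies in $F_\varepsilon$, but its guaranteed value is $v_0$ rather than $v_\varepsilon$. In (P2), the pairwise condition (S) must be replaced by the joint condition $F_\varepsilon=\emptyset$. Both corrections are tight, in a sense made precise in Sect. 2.4. Third, we recover (P2), without (S), in two cases: when $\varepsilon$ is small enough for the instance, and when $X$ is convex and the algorithm can also project onto the intersection of $X$ with the active sets.

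The underlying geometric idea is not new. The observation that cuts keep later iterates away from earlier ones goes back to Kelley [5], and Göß et al. [6] and Lan [7] derive iteration bounds for other algorithms by counting well-separated points. Here we apply such a count to the whole Branch-and-Cut tree at once.

Section 2 presents the algorithm, the proof, the counterexamples and a comparison with earlier arguments. Section 3 concludes.

## 2 Analysis of the decomposition algorithm for (CCPR)

### 2.1 Overview of the algorithm

The algorithm starts by ignoring the scenario sets, and learns about them through cuts. Let $C$ be closed and convex, let $\hat x\notin C$, and let $\bar x$ be the point of $C$ nearest to $\hat x$. The *projection cut* for $C$ at $\hat x$ is

$$
\gamma x\le\beta,\qquad\text{where }\gamma=\hat x-\bar x,\quad \beta=\gamma\bar x. \tag{1}
$$

Products of vectors are inner products. If $C=\emptyset$, we take $\gamma=0$ and $\beta=-1$. For $C=C_i^s$, the cut enters the master problem as

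$$
\gamma x\le\beta+Mz_i\quad\text{if } s=0,
\qquad
\gamma x\le\beta+M(1-z_i)\quad\text{if } s=1, \tag{2}
$$

where $M\ge\max_{x\in X}(\gamma x-\beta)$. Thus (2) reduces to (1) when $z_i=s$, and holds throughout $X$ when $z_i=1-s$.

A *node* fixes some of the $z_i$ to 0 or 1, and the root fixes none. The *relaxation* of a node maximizes $cx$ over $(x,z)\in X\times[0,1]^k$, subject to $\sum_ip_iz_i\le\alpha$, the fixings of the node, and all cuts generated so far. The following is [4, Algorithm 1], with the usual Branch-and-Bound bookkeeping written out.

> **Algorithm 1** Branch-and-Cut with projection cuts
>
> Start with the root active, no cuts, no incumbent, and $LB=-\infty$.
>
> While some node is active, select one and solve its relaxation, obtaining an optimal solution $(\hat x,\hat z)$ if it is feasible. Perform the first step that applies.
>
> 1. *Prune.* If the relaxation is infeasible or $c\hat x\le LB$, close the node.
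> 2. *Branch.* If some $\hat z_i$ is fractional, close the node and activate two children, which additionally fix $z_i=0$ and $z_i=1$, respectively.
> 3. *Cut.* If $\operatorname{dist}(\hat x,C_i^{\hat z_i})>\varepsilon$ for some $i$, then for one or more such $i$ add the cut (2) for $C_i^{\hat z_i}$ at $\hat x$. The node stays active.
> 4. *Accept.* Make $(\hat x,\hat z)$ the incumbent, set $LB=c\hat x$, and close the node.
>
> Return the incumbent, or "infeasible" if there is none.

Nodes, optimal solutions and branching variables may be chosen arbitrarily. The freedom in Step 3 covers the strategies *sepAll*, *sepGroup* and *sep1* of [4, Sect. 4.1].

### 2.2 Separation of a ball

We need one standard property of projections (cf. [4, Theorem 1]), which we prove in full.

**Lemma 1** *Let $C$ be closed and convex, and let $\operatorname{dist}(\hat x,C)>\varepsilon$. Then (1) holds on $C$, and fails at every $x$ with $\|x-\hat x\|\le\varepsilon$.*

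*Proof* This is clear if $C=\emptyset$. Otherwise $\|\gamma\|>\varepsilon$. For $x\in C$ and $0<t\le1$, the point $\bar x+t(x-\bar x)$ lies in $C$, so $\|\gamma\|^2\le\|\gamma-t(x-\bar x)\|^2$. Hence $2\gamma(x-\bar x)\le t\|x-\bar x\|^2$, and letting $t\to0$ gives (1). If instead $\|x-\hat x\|\le\varepsilon$, then

$$
\gamma x-\beta=\|\gamma\|^2+\gamma(x-\hat x)\ge\|\gamma\|(\|\gamma\|-\varepsilon)>0. \qquad\square
$$

### 2.3 Termination and correctness

Since $X$ is bounded, it can be covered by finitely many *cells* $Q_1,\dots,Q_N$ of diameter at most $\varepsilon$. For example, if $X$ lies in a cube of side $L>0$, a grid gives $N\le\lceil L\sqrt n/\varepsilon\rceil^n$. The cells appear only in the analysis.

**Theorem 1** *Assume (H1) and (H2), and let $\varepsilon>0$. Algorithm 1 generates at most $2kN$ cuts and stops after fewer than $2kN+2^{k+1}$ iterations. Any point it returns lies in $F_\varepsilon$. Moreover:*

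(i) *if (CCPR) is feasible, it returns a point $(\hat x,\hat z)$ with $v_0\le c\hat x\le v_\varepsilon$;*

(ii) *if $F_\varepsilon=\emptyset$, it returns "infeasible".*

*Proof* Give a cut for $C_i^s$ at $\hat x$ the label $(i,s,j)$, where $Q_j$ is a cell containing $\hat x$. By Lemma 1, this cut excludes every $(x,z)$ with $z_i=s$ and $x\in Q_j$ from all later relaxations. So no label is used twice, and there are at most $2kN$ cuts. Every iteration that adds no cut closes a node of a binary tree of depth at most $k$, which has fewer than $2^{k+1}$ nodes. This proves the bounds.

Step 4 accepts only points of $F_\varepsilon$. This gives the claim on returned points, part (ii), and the upper bound in (i).

Finally, let $(x^*,z^*)\in F_0$. By Lemma 1 and the choice of $M$, this point satisfies every cut. Follow the branches that agree with $z^*$ to a leaf of the final tree. When this leaf was closed, in Step 1 or 4, its relaxation contained $(x^*,z^*)$. Hence $LB\ge cx^*$ after that step. Since $LB$ never decreases, the algorithm returns an incumbent of value at least $cx^*$, which proves (i). □

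This completes the convergence proof. For small tolerances, it also gives proximity to an exact optimal solution.

**Corollary 1** *Assume (H1) and (H2). For every instance and every $\rho>0$, there is $\varepsilon_0>0$ such that the following holds whenever $0<\varepsilon\le\varepsilon_0$. If (CCPR) is infeasible, Algorithm 1 returns "infeasible". Otherwise it returns a point at distance less than $\rho$ from an optimal solution of (CCPR).*

*Proof* Let $F^*$ be the possibly empty set of optimal solutions, and let

$$
K=\{(x,z)\in X\times Z:\ cx\ge v_0,\ \operatorname{dist}((x,z),F^*)\ge\rho\}.
$$

The compact sets $K\cap F_\delta$, $\delta>0$, are nested, and their intersection is $K\cap F_0=\emptyset$. Hence $K\cap F_{\varepsilon_0}=\emptyset$ for some $\varepsilon_0>0$. Let $\varepsilon\le\varepsilon_0$. If (CCPR) is infeasible, then $K=X\times Z$, so $F_\varepsilon=\emptyset$ and Theorem 1(ii) applies. Otherwise the output lies in $F_\varepsilon$, hence outside $K$, and has value at least $v_0$. Its distance from $F^*$ is therefore less than $\rho$. □

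Lodi et al. [4, Sect. 2.3] sketch an extra step that separates $\hat x$ from the intersection of the active sets. If $X$ is included in that intersection, the same count proves (P2) at every tolerance. Let $D_z=X\cap\bigcap_iC_i^{z_i}$, and insert the following before Step 4.

> 3′. If $\operatorname{dist}(\hat x,D_{\hat z})>\varepsilon$, compute (1) for $D_{\hat z}$ at $\hat x$ and add
> $$\gamma x\le\beta+M\Big(\sum_{i:\hat z_i=0}z_i+\sum_{i:\hat z_i=1}(1-z_i)\Big),$$
> with $M$ as in (2). The node stays active.

**Corollary 2** *Assume (H1) and (H2). Suppose also that $X$ is convex, and that we can project exactly onto each $D_z$ or detect that it is empty. For every $\varepsilon>0$, Algorithm 1 with Step 3′ terminates after at most $(2k+|Z|)N$ cuts. It returns "infeasible" if and only if (CCPR) is infeasible. Otherwise its output satisfies $c\hat x\ge v_0$ and $\operatorname{dist}(\hat x,D_{\hat z})\le\varepsilon$.*

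*Proof* Give a cut from Step 3′ the label $(\hat z,j)$, where $\hat x\in Q_j$. By Lemma 1 and the choice of $M$, the cut holds on $F_0$ and excludes $Q_j\times\{\hat z\}$. The proof of Theorem 1 therefore applies with $|Z|N$ more labels. An accepted point now satisfies $\operatorname{dist}(\hat x,D_{\hat z})\le\varepsilon$, so $D_{\hat z}\ne\emptyset$ and (CCPR) is feasible. □

### 2.4 Necessity of the corrections

We now show that (P1) and (P2) fail for Algorithm 1. In both examples the scenarios are equally likely and $\alpha=0$, so every relaxation forces $z=0$. The scenarios contribute nothing to the objective in either mode. The scenario sets are nonempty, compact and convex, so they share the recession cone $\{0\}$. Any two of them intersect, so (S) holds. Finally, $X$ is compact and convex. Thus all hypotheses of [4, Theorem 2] are satisfied.

**Example 1** Let $0<\varepsilon<1$ and $\kappa=\sqrt{1-\varepsilon^2}$. Take $k=1$, $X=[0,2]\times\{0\}$ and $c=(1,0)$. Let $C_1^0=C_1^1$ be the segment from the origin to $2(\kappa,\varepsilon)$. A point $(t,0)\in X$ projects onto $t\kappa(\kappa,\varepsilon)$, at distance $\varepsilon t$. Hence $v_0=0$ and $v_\varepsilon=1$.

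The first relaxation gives $\hat x=(2,0)$, at distance $2\varepsilon$ from the segment. Up to scaling, the cut is $\varepsilon x_1-\kappa x_2\le0$, which leaves only the origin in $X$. The algorithm returns the origin, whose value is $0$. So (P1) fails, with a gap of $1$ however small $\varepsilon$ is. □

As printed, the distance constraints in [4, Eq. (5)] contain $\hat x$ in place of the variable $x$, and we have read this as a misprint. Taken literally, that display would require $\hat x$ to maximize $cx$ over all of $X$, which Example 1 also refutes.

**Example 2** Let $\varepsilon>0$, and let $X$ be the triangle with vertices $(-1,0)$, $(1,0)$ and $(0,\varepsilon)$. Take $k=3$ and $c=(0,1)$, and let $C_i^0=C_i^1$ be the $i$th side. No point lies on all three sides, so (CCPR) is infeasible.

The first relaxation has the unique solution $\hat x=(0,\varepsilon)$, $\hat z=0$. The point $\hat x$ lies on two sides and is at distance $\varepsilon$ from the third. It is accepted and returned, so (P2) fails. □

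Example 2 locates the gap in the published proof of (P2). That proof derives $F_\varepsilon=\emptyset$ from (S) by asserting that, in an infeasible instance, two of the active sets must be disjoint. But convex sets can meet pairwise without having a common point.

Both parts of Theorem 1 are tight. In (i), Example 1 attains the lower bound $v_0=0$. The same example with $X=[0,1]\times\{0\}$ attains the upper bound $v_\varepsilon=1$. For (ii), suppose that $F_\varepsilon\ne\emptyset$ and take $c=0$. Every point of $F_\varepsilon$ is then optimal for the first relaxation, and is accepted if chosen. Thus $F_\varepsilon=\emptyset$ is necessary and sufficient for the answer "infeasible" to be guaranteed for all objectives and all tie-breaking rules.

The value $v_\varepsilon$ in (P1) can still be reached, at the price of an arbitrarily small extra violation $\eta>0$. Run Algorithm 1 with tolerance $\eta$ on the closed convex sets $\{x:\operatorname{dist}(x,C_i^s)\le\varepsilon\}$. An exterior point projects onto such a set at $\bar x+\varepsilon\gamma/\|\gamma\|$, in the notation of (1), so no new subproblem is needed. If $F_\varepsilon\ne\emptyset$, Theorem 1 shows that the output lies in $F_{\varepsilon+\eta}$ and has value at least $v_\varepsilon$.

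### 2.5 Comparison with earlier convergence arguments

The proof in [4] fixes $z$ and one scenario set, and identifies (1) with a linearization of the distance function. It then verifies the hypotheses of Kelley's theorem and extracts a convergent subsequence. Finally, it combines the conclusions for the different sets and appeals to [2] for the tree search. Kelley's theorem concerns the optimal solutions of one nested sequence of relaxations, whereas a Branch-and-Cut run interleaves nodes, scenarios and modes. The labels in Theorem 1 make these steps unnecessary, because the count uses only the fact that later candidates satisfy earlier cuts. They also show that, for fixed $X$ and $\varepsilon$, the number of cuts is at most linear in $k$, although $z$ may take $2^k$ values.

Projection cuts for a single convex set are treated by Horst and Tuy [8], as discussed in [9, Sect. 2]. Serrano, Schwarz and Gleixner [9] shorten the analysis of the related supporting hyperplane algorithm, again by reduction to Kelley's theorem. The argument closest to ours is that of Göß et al. [6, Sect. 4.1]. They treat Lipschitz constraints with nonconvex cuts that remove balls, and bound the number of iterations through packing and covering numbers. Our count follows the same principle, with one copy of the covering for each scenario and mode.

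An extension of [4] to integer recourse, with spatial branching and an approximate notion of convergence, appears in [10]. We have not examined its proof and make no claim about it.

## 3 Conclusions

For finitely many closed convex scenario sets, a compact first-stage set and exact subproblem solutions, the algorithm of [4] terminates at any positive tolerance because it cuts at most once per scenario, mode and cell. On feasible instances, its output is $\varepsilon$-feasible and at least as good as every feasible solution. It reports infeasibility whenever no $\varepsilon$-feasible point exists. The two stronger assertions of the published theorem do not hold. The cut bound is exponential in the dimension, and is not meant to explain the good practical performance reported in [4].
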